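# Resonant Class Proportions in Adversarial Training: When the Central Limit Theorem Fails and What Replaces It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorems of Kim and Kwon for the adversarial risk assume that the optimal potential is unique, which they verify only for two classes. We ask for which class proportions the Gaussian limit can fail, and we answer this for any number $K$ of classes, each supported on a bounded connected domain. The optimal potentials form a polytope. In every dimension the empirical risk, centered at its mean, has an explicit limit law, which is Gaussian exactly when this polytope is a point. For power costs we then determine the proportions at which a non-Gaussian limit is possible. On the line, two disjoint groups of classes must have equal weight. In dimension at least three, the $K$ proportions must be subset sums of fewer than $K$ positive numbers. In the plane the criterion involves graph planarity and lies strictly between these two. After Gaussian smoothing, only a tie for the most frequent class can destroy the Gaussian limit.

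## 1. Introduction

Adversarial training [7] fits a classifier against an opponent who may perturb the data. When all probabilistic classifiers are allowed and the opponent pays a transport cost, the value of the game is an optimal transport problem. This was first shown for two classes [4, 13]. García Trillos, Jacobs and Kim [6] treated any number of classes by means of a generalized barycenter problem.

There are two main routes to limit laws for empirical transport costs. The delta method allows many optimal potentials and gives a supremum of Gaussian variables [8, 11, 15]. It needs a Donsker class of potentials, which for smooth costs and full-dimensional measures confines it to dimension at most three. The Efron–Stein method of del Barrio and Loubes [1, 2] works in every dimension and centers the cost at its expectation. It needs a unique potential.

Kim and Kwon [10] recently proved two central limit theorems (CLTs) for the adversarial risk. One is centered at the expectation, and the other is centered at the population value after smoothing. They observed that uniqueness of the potential up to constants is not enough here, because the class counts are random and the constants enter the variance. Both theorems therefore assume exact uniqueness. They verify it for two classes in a non-degenerate case. Their results give no criterion for three or more classes, and no limit law when uniqueness fails.

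Their degenerate binary case can occur only when the two classes are equally likely. This suggests the following question.

> *For which class proportions is the adversarial risk asymptotically Gaussian, whatever the class-conditional distributions are? What is the limit at the other proportions?*

The exceptional proportions, which we call *resonant*, lie in finitely many rational hyperplanes, and they depend on the dimension of the feature space. Take four classes in the ratio $3:5:6:7$, each supported on a bounded connected domain. On the line the limit is always Gaussian, while in the plane it need not be. Other proportions are safe in the plane and not in $\mathbb R^3$. From dimension three on, nothing changes.

The closest earlier results concern two marginals. Kantorovich potentials are unique up to a constant when one support is suitably connected [2, 5, 16]. For disconnected supports, Staudt, Hundrieser and Munk [16] prove uniqueness when no proper unions of components of the two supports have equal mass. This extends a non-degeneracy condition from linear programming [12]. In our problem all supports are connected, and it is the optimal attack that breaks into pieces. Equal subset sums give the right condition on the line, and they miss resonances in every higher dimension.

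### 1.1. Our contributions

- **A limit law without uniqueness (Theorems 2.4 and 2.5).** We extend both CLTs of [10] to non-unique potentials, for every $K$ and in every dimension. We also show that uniqueness is necessary for a Gaussian limit.
- **Characterization of resonance (Theorem 2.7 and Corollary 2.8).** For given class proportions we find the largest possible dimension of the set of optimal potentials.
- **The role of the dimension (Theorem 2.9).** There are exactly three regimes: the line, the plane, and all higher dimensions.
- **Common supports and balanced classes (Theorem 2.10 and Proposition 2.11).** For a common convex support the optimal potentials form a simplex indexed by the most frequent classes. For balanced classes and a large budget the limit is never Gaussian.

### 1.2. Problem setting

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mu$ be a probability measure on $\mathbb R^p\times\mathcal Y$. Put
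$$\mu_i=\mu(\cdot\times\{i\}),\qquad w_i=|\mu_i|>0,\qquad S_i=\operatorname{spt}\mu_i .$$
We call $w$ the vector of *class proportions*. The empirical measure of an i.i.d. sample $(X_k,Y_k)_{k\le n}$ is $\mu^n$, and its class proportions are $w^n$.

Let $\mathcal F$ be the set of Borel maps $f:\mathbb R^p\to[0,1]^K$ with $\sum_if_i=1$. Let $C$ be the optimal transport cost for a ground cost $c$, with $C=\infty$ for unequal masses. The adversarial risk and the robust accuracy are
$$\mathscr R(\mu)=\inf_{f\in\mathcal F}\sup_\nu\sum_i\big\{\nu_i(1-f_i)-C(\mu_i,\nu_i)\big\},\qquad \mathscr A(\mu)=1-\mathscr R(\mu).$$
With $f_i^c(x)=\inf_z\{f_i(z)+c(x,z)\}$, one has $\mathscr A(\mu)=\max_{f\in\mathcal F}\sum_i\mu_i(f_i^c)$; see Section 3. A maximizer $f$ is a *robust classifier*, and the tuple $g_i=f_i^c|_{S_i}$ is an *optimal potential*. Our main object is the set of class-wise accuracies of robust classifiers,
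$$P=P(\mu)=\big\{(\mu_i(g_i)/w_i)_{i\in\mathcal Y}: g\text{ is an optimal potential}\big\}.$$

### 1.3. Notation

For $A\subseteq\mathcal Y$ and $v\in\mathbb R^K$, let $\mathbf 1_A$ be the indicator vector and let $v(A)=\sum_{i\in A}v_i$. For a tuple $g$ of functions, write $g+v=(g_i+v_i)_i$ and $\mu(g)=\sum_i\mu_i(g_i)$. The support function of $P$ is $\sigma_P(\zeta)=\max_{b\in P}\langle b,\zeta\rangle$. Throughout,
$$Z\sim\mathcal N\big(0,\operatorname{diag}(w)-ww^\top\big)\quad\text{and}\quad\xi\sim\mathcal N(0,1)$$
are independent. Point masses count as Gaussian laws.

## 2. Main results

**Assumption 2.1.** The cost is $c(x,z)=h(x-z)$, where $h\ge0$ is even and $C^1$, $h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$.

This assumption is always in force. The main examples are the *power costs* $(|x-z|/\varepsilon)^q$, with $q>1$, $\varepsilon>0$ and the Euclidean norm.

**Assumption 2.2.** Each $S_i$ is the closure of a connected open set.

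No density is required.

**Proposition 2.3 (The optimal potentials).** *Under Assumption 2.2, $P$ is a nonempty polytope on which $\langle w,b\rangle=\mathscr A(\mu)$. There is a tuple $g^\circ$, with $\mu_i(g_i^\circ)=0$ for all $i$, such that the optimal potentials are exactly the tuples $g^\circ+b$ with $b\in P$.*

The first limit theorem allows the proportions to vary at scale $n^{-1/2}$, so it also describes the neighborhood of a resonance. The choice $\theta=0$ is ordinary sampling from $\mu$.

**Theorem 2.4 (Limit law of the empirical adversarial risk).** *Let $\mu$ be compactly supported and satisfy Assumption 2.2. Fix $\theta\in\mathbb R^K$ with $\sum_i\theta_i=0$. Draw the sample with class proportions $w+\theta/\sqrt n$ and class-conditional laws $\mu_i/w_i$. Let $\tau^2=\sum_i\mu_i((g_i^\circ)^2)$. Then the following hold.*

*(i)*
$$\sqrt n\big(\mathscr R(\mu^n)-\mathbb E\mathscr R(\mu^n)\big)\xrightarrow{d}\tau\xi-\sigma_P(Z+\theta)+\mathbb E\,\sigma_P(Z+\theta).$$

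*(ii) This limit is Gaussian if and only if $P$ is a point.*

*(iii) In all cases,*
$$\sqrt n\big(\mathscr R(\mu^n)-\mathbb E[\mathscr R(\mu^n)\mid Y_1,\dots,Y_n]\big)\xrightarrow{d}\mathcal N(0,\tau^2).$$

By (iii), any failure of normality comes from the class counts.

For the smoothed risk we use the hypotheses of [10]. The kernel $\chi$ is a symmetric probability measure whose support has negligible boundary and whose density lies in $W^{m,1}(\mathbb R^p)$ for an integer $m>p/2$. The data satisfy $\sum_j\mu(\mathcal X_j\times\mathcal Y)^{1/2}<\infty$ for some partition of $\mathbb R^p$ into uniformly bounded convex sets $\mathcal X_j$ with nonempty interior. Convolution acts on each class separately.

**Theorem 2.5 (Limit law of the smoothed adversarial risk).** *Under these hypotheses, suppose that $\mu*\chi$ satisfies Assumption 2.2. Let $P$ and $g^\circ$ refer to $\mu*\chi$, and let $\tau_\chi^2=\sum_i\mu_i((g_i^\circ*\chi)^2)$. Then, for a sample from $\mu$,*
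$$\sqrt n\big(\mathscr R(\mu^n*\chi)-\mathscr R(\mu*\chi)\big)\xrightarrow{d}\tau_\chi\xi-\sigma_P(Z).$$
*This limit is Gaussian if and only if $P$ is a point.*

It remains to decide when $P$ can be larger than a point. Let $\kappa(w)$ be the least $k$ such that $w=\sum_{j=1}^km_j\mathbf 1_{A_j}$ with $m_j>0$ and $A_j\subseteq\mathcal Y$. Equivalently, it is the least number of positive reals whose subset sums include every $w_i$. We also need a version that depends on the dimension.

**Definition 2.6.** A *diagram for $w$ in $\mathbb R^p$* is a finite graph, embedded in $\mathbb R^p$ with polygonal edges, in which each vertex $u$ has a nonempty label $A_u\subseteq\mathcal Y$ and a weight $m_u>0$. We require that

- each set $V_i=\{u:i\in A_u\}$ induces a connected subgraph, and
- $w=\sum_um_u\mathbf 1_{A_u}$.

The *rank* of the diagram is the dimension of the span of the vectors $\mathbf 1_{A_u}$. Let $\kappa_p(w)$ be the least rank of a diagram for $w$ in $\mathbb R^p$. We call $w$ *resonant in dimension $p$* if $\kappa_p(w)<K$.

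Isolated vertices with singleton labels show that $\kappa_p(w)\le K$. In graph drawing, a graph with this connectivity property is called a support of the hypergraph $\{V_i\}$ [3, 9].

**Theorem 2.7 (Resonance).**

*(i) Under Assumption 2.2, $\dim P\le K-\kappa(w)$. In particular, the optimal potential is unique whenever $\kappa(w)=K$.*

*(ii) Fix $p$, $w$ and a power cost. Among all compactly supported $\mu$ with class proportions $w$ that satisfy Assumption 2.2,*
$$\max_\mu\,\dim P(\mu)=K-\kappa_p(w).$$
*The maximum is attained by measures $\mu_i$ whose densities are bounded above and away from zero on their supports.*

Part (i) verifies the uniqueness hypothesis of [10] for every $K$, outside finitely many hyperplanes of proportions. These hyperplanes depend only on $K$. Part (ii) and Theorem 2.4 answer our question.

**Corollary 2.8.** *Fix $p$, $w$ and a power cost. The limit of $\sqrt n(\mathscr R(\mu^n)-\mathbb E\mathscr R(\mu^n))$ is Gaussian for every compactly supported $\mu$ with proportions $w$ satisfying Assumption 2.2 if and only if $w$ is not resonant in dimension $p$.*

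**Theorem 2.9 (The role of the dimension).**

*(i) The vector $w$ is resonant in dimension $1$ if and only if $w(A)=w(B)$ for two disjoint nonempty sets $A,B\subseteq\mathcal Y$.*

*(ii) For every $p\ge3$, $\kappa_1\ge\kappa_2\ge\kappa_p=\kappa$.*

*(iii) The vector $(3,5,6,7)/21$ is resonant in dimension $2$ and not in dimension $1$.*

*(iv) For $K=270$, some $w$ is resonant in dimension $3$ and not in dimension $2$.*

For $K=3$, a positive combination of two indicator vectors has its coordinates in a set $\{m_1,m_2,m_1+m_2\}$. Hence, in every dimension, three classes are resonant exactly when two are equally likely or one has probability $1/2$. We have not tried to minimize $K$ in (iv).

Most resonances disappear when the classes share a convex support. Let $M=\{i:w_i=\max_jw_j\}$.

**Theorem 2.10 (Common support).** *Suppose that Assumption 2.2 holds and that all $S_i$ equal one set $S$. Suppose also that $S=\mathbb R^p$, or that $S$ is convex and $c$ is a power cost. Put $\beta_i=-\inf_Sg_i^\circ$. Then there is $\vartheta\ge0$ such that*
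$$P=\beta+\vartheta\operatorname{conv}\{\mathbf 1_{\{i\}}:i\in M\},\qquad \sigma_P(Z)=\langle\beta,Z\rangle+\vartheta\max_{i\in M}Z_i .$$

This applies to $\mu*\chi$ for every $\mu$ when $\chi$ is a non-degenerate centered Gaussian. So, under the tail condition above, the Gaussian-smoothed CLT holds for every $K$ as soon as one class is more frequent than all the others.

A tie does matter. Suppose that $\mu_i=w_i\rho$ in Theorem 2.10, so that labels and features are independent. Then a constant classifier is robust, $g^\circ=0$ and $\vartheta=1$. The accuracy then fluctuates like $\max_{i\in M}Z_i$.

For balanced classes, a non-Gaussian limit needs no special choice of distributions.

**Proposition 2.11 (Balanced classes).** *Let $w_i=1/K$ for all $i$, let Assumption 2.2 hold, and let $c$ be a power cost with $\varepsilon\ge(2K^2)^{1/q}\operatorname{diam}\bigcup_iS_i$. Then $\dim P=K-1$.*

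## 3. Preliminaries

### 3.1. Generalized barycenters and duality

We use the following result from [6, Theorem 6, Propositions 7, 22 and 24, Corollary 32], which is also recalled in [10, Section 3.1]. It holds for symmetric, lower semicontinuous, coercive costs that vanish on the diagonal, and hence under Assumption 2.1.

**Lemma 3.1.** *For every $\mu$,*
$$\mathscr A(\mu)=\sup_{f\in\mathcal F}\sum_i\mu_i(f_i^c)=\min\Big\{|\lambda|+\sum_iC(\mu_i,\nu_i):\nu_i\le\lambda\text{ for all }i\Big\}.\tag{3.1}$$

Call a Borel map $f:\mathbb R^p\to[0,1]^K$ a *subclassifier* if $\sum_if_i\le1$. Every subclassifier is dominated by a classifier, so subclassifiers may be allowed in (3.1).

A *potential* is a tuple of bounded continuous functions $g_i:S_i\to\mathbb R$. For nonempty $A\subseteq\mathcal Y$, define the slack
$$r_A(g)=\inf\Big\{1+\sum_{i\in A}\big(c(x_i,z)-g_i(x_i)\big):x_i\in S_i,\ z\in\mathbb R^p\Big\}.$$
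A potential is *feasible* if all its slacks are nonnegative. Each $r_A$ is continuous for the uniform norm, and for $a\in\mathbb R^K$,
$$g+a\text{ is feasible}\iff a(A)\le r_A(g)\text{ for all nonempty }A.\tag{3.2}$$
For feasible $g$, put
$$f[g]_i(z)=\sup_{x\in S_i}\big(g_i(x)-c(x,z)\big)_+ .$$

The function $h\wedge1$ is Lipschitz, with constant $L$ say. Let $\mathcal G$ be the set of feasible potentials whose components are $L$-Lipschitz and take values in $[0,1]$. It is compact for locally uniform convergence. Let $\Omega=\bigcup_iS_i\times\{i\}$.

**Lemma 3.2.**

*(i) If $f$ is a subclassifier, then $(f_i^c|_{S_i})_i\in\mathcal G$.*

*(ii) If $g$ is feasible, then $f[g]$ is a continuous subclassifier and $f[g]_i^c\ge g_i$ on $S_i$.*

*(iii) For a probability measure $\eta$ on $\Omega$, $\mathscr A(\eta)$ is the maximum of $\eta(g)$ over feasible $g$, and it is attained in $\mathcal G$. For $\eta=\mu$, the maximizers are exactly the optimal potentials.*

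*Proof.* Since $0\le f_i\le1$ and $g_i\le1$, replacing $h$ by $h\wedge1$ changes neither $f_i^c$ nor $f[g]_i$. Both are therefore $L$-Lipschitz (compare [10, Lemma 4.1]). The inequalities in (i) and (ii) follow from the definitions. Together with (3.1) and compactness, they give the first claim of (iii).

If $g$ is a maximizer for $\mu$, complete $f[g]$ to a classifier $f$. The continuous functions $f_i^c\ge g_i$ have the same $\mu_i$-integral, so they agree on $S_i$. Hence $g$ is an optimal potential. The converse follows from (i). ∎

### 3.2. Complementary slackness

Fix a minimizer $(\lambda,\nu)$ in (3.1) and optimal couplings $\gamma_i$ of $\mu_i$ and $\nu_i$. Put $\Lambda=\operatorname{spt}\lambda$ and $\Lambda_i=\operatorname{spt}\nu_i$.

**Lemma 3.3.** *Let $g$ be any optimal potential and let $f=f[g]$. Then*

*(a) $g_i(x)=f_i(z)+c(x,z)$ for all $(x,z)\in\operatorname{spt}\gamma_i$;*

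*(b) $f_i=0$ on $\operatorname{spt}(\lambda-\nu_i)$, a set which contains $\Lambda\setminus\Lambda_i$;*

*(c) $\sum_if_i=1$ on $\Lambda$.*

*Moreover, $\operatorname{spt}\gamma_i$ projects onto $S_i$ and onto $\Lambda_i$. If all $S_i$ are compact, so is $\Lambda$.*

*Proof.* The two ends of the chain
$$\mu(g)\le\sum_i\int\big(f_i(z)+c(x,z)\big)\,d\gamma_i\le\sum_i\lambda(f_i)+\sum_i\gamma_i(c)\le|\lambda|+\sum_i\gamma_i(c)$$
are equal. By continuity this gives (a), (b) and (c).

By (a), $c\le1$ on $\operatorname{spt}\gamma_i$, so $|x-z|$ is bounded there. The two projections of this set are therefore closed, and so they equal $S_i$ and $\Lambda_i$. By (b) and (c), $\Lambda=\bigcup_i\Lambda_i$, which gives the last claim. ∎

## 4. Proofs

### 4.1. The polytope of optimal potentials

The first step is the usual comparison of gradients, as in [2, 16].

*Proof of Proposition 2.3.* Write $S_i=\overline{O_i}$ with $O_i$ open and connected. Given $x\in O_i$, choose $z$ with $(x,z)\in\operatorname{spt}\gamma_i$. For every optimal $g$, Lemmas 3.2(ii) and 3.3(a) show that $x$ maximizes $g_i-c(\cdot,z)$ over $S_i$. Hence $\nabla g_i(x)=\nabla h(x-z)$ if $g_i$ is differentiable at $x$.

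The point $z$ does not depend on $g$. So the $i$-th components of two optimal potentials differ by a Lipschitz function whose gradient vanishes almost everywhere on $O_i$. Their difference is therefore constant on $S_i$.

It follows that $g_i^\circ=g_i-\mu_i(g_i)/w_i$ does not depend on the optimal $g$. By (3.2) and Lemma 3.2(iii),
$$P=\{b:\ \langle w,b\rangle=\mathscr A(\mu),\ \ b(A)\le r_A(g^\circ)\text{ for all nonempty }A\},\tag{4.1}$$
and $g^\circ+b$ is optimal exactly for these $b$. This polyhedron is nonempty and lies in $[0,1]^K$. ∎

**Remark 4.1.** Differentiability of $h$ is needed. Take $h(x)=|x|+|x|^2$ and $K=2$ with $\mu_1=\mu_2$. Then $(u,1-u)$ is optimal for every $1$-Lipschitz $u$ with values in $[0,1]$. For the same reason, [10, Theorem 2.7(i)] should be read with $h$ differentiable, as in [2, Corollary 2.7].

*Proof of Theorem 2.10.* Let $b\in P$, $g=g^\circ+b$ and $t=b-\beta$, so that $t_i=\inf_Sg_i\ge0$. Let $\Pi$ be the nearest-point projection onto $S$, and put $f=f[g]\circ\Pi$. Then $f_i\ge g_i\circ\Pi\ge t_i$. Also $f_i^c\ge g_i$ on $S$, because $c(x,\Pi z)\le c(x,z)$ for $x\in S$.

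If $t'\ge0$ and $t'(\mathcal Y)=t(\mathcal Y)$, then $f-t+t'$ is a subclassifier. Hence $g^\circ+\beta+t'$ is feasible. Optimality of $g$ now forces $t$ to be supported in $M$, and every such $t'$ supported in $M$ gives an optimal potential. Finally,
$$\vartheta=t(\mathcal Y)=\big(\mathscr A(\mu)-\langle w,\beta\rangle\big)/\max_jw_j$$
does not depend on $b$. ∎

*Proof of Proposition 2.11.* Let $S$ be the convex hull of the supports, so that $c\le\omega:=1/(2K^2)$ on $S\times S$. Let $g$ be optimal and put $f=f[g]\circ\Pi$ as above. Optimality gives
$$g_i(x)=f_i^c(x)=\inf_{z\in S}\{f_i(z)+c(x,z)\}\qquad(x\in S_i).$$
So $g_i$ has oscillation at most $\omega$, and $g_i^\circ\le\omega$. Moving all classes to one point of $S$ in (3.1) gives $\mathscr A(\mu)\le1/K+\omega$.

Let $b^*=\mathscr A(\mu)\mathbf 1_{\mathcal Y}$. For $A\ne\mathcal Y$,
$$r_A(g^\circ)-b^*(A)\ge1-(K-1)(1/K+2\omega)>0.$$
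The sum $b(\mathcal Y)$ is constant on the hyperplane $\langle w,b\rangle=\mathscr A(\mu)$. Since $P\neq\emptyset$, the remaining constraint in (4.1) holds on this whole hyperplane. Thus $P$ contains a neighborhood of $b^*$ in the hyperplane. ∎

### 4.2. Limit law of the empirical adversarial risk

In high dimension, the difference between $\mu^n(g)$ and $\mu(g)$ can be much larger than $n^{-1/2}$ somewhere on $\mathcal G$. The next lemma shows that the class counts, which fluctuate only at order $n^{-1/2}$, still decide which potential is selected. The reason is that a constant shift of an empirical optimizer can be made exactly feasible. No estimate of the bias is then needed.

**Lemma 4.2 (Selection).** *Let $\mu$ be as in Theorem 2.4. Let $\eta^n$ be probability measures on $\Omega$, with class proportions $w^n$, that converge weakly to $\mu$. Suppose that $\sqrt n(w^n-w)\to\zeta$ and that $\langle\cdot,\zeta\rangle$ has a unique maximizer $b(\zeta)$ on $P$. If $g^n\in\mathcal G$ maximizes $\eta^n(g)$, then $g^n\to g^\circ+b(\zeta)$ uniformly.*

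*Proof.* Weak convergence gives $\sup_{g\in\mathcal G}|\eta^n(g)-\mu(g)|\to0$. Hence every subsequence of $(g^n)$ has a further subsequence that converges uniformly to an optimal potential $g^*=g^\circ+b^*$. Along it, for all large $n$,
$$r_A(g^n)\ge\tfrac12r_A(g^*)\quad\text{for all }A.$$
This follows from feasibility if $r_A(g^*)=0$, and from continuity otherwise.

Let $b\in P$ and $a=(b-b^*)/2$. By (3.2), $a(A)\le\frac12r_A(g^*)\le r_A(g^n)$, so $g^n+a$ is feasible. Lemma 3.2(iii) gives $\langle w^n,a\rangle\le0$. Since $\langle w,a\rangle=0$, we obtain $\langle\zeta,a\rangle\le0$. As $b\in P$ was arbitrary, $b^*=b(\zeta)$. ∎

We now run the Efron–Stein argument of [1, 2, 10], with a maximum of linear statistics in place of a single one.

*Proof of Theorem 2.4.* Put $\xi_n=\sqrt n\,\mu^n(g^\circ)$ and $\zeta_n=\sqrt n(w^n-w)$. The bounded variable $g^\circ_{Y_k}(X_k)$ has mean zero given $Y_k$. The Lindeberg CLT therefore gives
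$$(\xi_n,\zeta_n)\xrightarrow{d}(\tau\xi,Z+\theta),$$
and this sequence is bounded in $L^2$.

If $v$ is the difference of two distinct vertices of $P$, then $\langle w,v\rangle=0$. Hence $\operatorname{Var}\langle v,Z\rangle=\sum_iw_iv_i^2>0$. So $\langle\cdot,Z+\theta\rangle$ almost surely has a unique maximizer on $P$.

For probability measures $\eta$ on $\Omega$, define the weakly continuous functional
$$T(\eta)=\mathscr A(\eta)-\max_{b\in P}\eta(g^\circ+b).$$
Then
$$\sqrt n\big(\mathscr A(\mu^n)-\mathscr A(\mu)\big)=\xi_n+\sigma_P(\zeta_n)+\sqrt n\,T(\mu^n).\tag{4.2}$$

We claim that $n\operatorname{Var}T(\mu^n)\to0$. Let $\tilde\mu^n$ be obtained by resampling the first observation, and put $\Delta_n=n\,(T(\mu^n)-T(\tilde\mu^n))_+$. The Efron–Stein inequality gives
$$n\operatorname{Var}T(\mu^n)\le\mathbb E\Delta_n^2 .$$
Let $g^n\in\mathcal G$ maximize $\mu^n(g)$, and let $\tilde g^n$ maximize $\tilde\mu^n(g)$ over $g^\circ+P$. Then
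$$\Delta_n\le n\big|(\mu^n-\tilde\mu^n)(g^n-\tilde g^n)\big|\le2\|g^n-\tilde g^n\|_\infty\le2.$$

By Skorokhod's representation theorem we may assume that $(\mu^n,\tilde\mu^n,\zeta_n)\to(\mu,\mu,Z+\theta)$ almost surely. This does not change the law of $\Delta_n$. For almost every outcome, Lemma 4.2 gives $g^n\to g^\circ+b(Z+\theta)$. The class proportions of $\tilde\mu^n$ differ from $w^n$ by $O(1/n)$, so $\tilde g^n$ has the same limit. Thus $\Delta_n\to0$, and dominated convergence proves the claim.

Centering (4.2) now gives (i), because $\mathscr R=1-\mathscr A$ and $\xi$ is symmetric.

For (iii), note that $\zeta_n$ is a function of the labels and that $\xi_n$ has conditional mean zero. The expected conditional variance of $\sqrt n\,T(\mu^n)$ is at most $n\operatorname{Var}T(\mu^n)\to0$. So (iii) also follows from (4.2).

For (ii), the limit is clearly Gaussian if $P$ is a point. Conversely, suppose that $W=\tau\xi+\sigma_P(Z+\theta)$ is Gaussian. For each $b\in P$ we have $W\ge\tau\xi+\langle b,Z+\theta\rangle$. If one Gaussian law stochastically dominates another, a comparison of both tails shows that their variances are equal. Hence
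$$\operatorname{Var}W=\tau^2+\sum_iw_ib_i^2-\mathscr A(\mu)^2\qquad\text{for all }b\in P.$$
The right side is strictly convex in $b$, so $P$ is a point. ∎

### 4.3. Limit law of the smoothed adversarial risk

*Proof of Theorem 2.5.* Under the stated hypotheses, the functions $(x,y)\mapsto(u_y*\chi)(x)$, where $u_1,\dots,u_K:\mathbb R^p\to[0,1]$ are Borel, form a $\mu$-Donsker class [10, Section 4.3].

Define $\mathcal G$ using the supports of $\mu*\chi$, which almost surely carry $\mu^n*\chi$. Extend potentials by zero. The processes
$$\mathbb G_n(g)=\sqrt n\,(\mu^n*\chi-\mu*\chi)(g)=\sqrt n\,(\mu^n-\mu)(g*\chi)$$
are continuous on the compact set $\mathcal G$. They therefore converge in law in $C(\mathcal G)$ to a Gaussian process $\mathbb G$.

The rest is the delta method for maxima [14]. We may assume that $\mathbb G_n\to\mathbb G$ uniformly, almost surely. If $g^n\in\mathcal G$ maximizes $(\mu^n*\chi)(g)$, then
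$$\max_{b\in P}\mathbb G_n(g^\circ+b)\le\sqrt n\big(\mathscr A(\mu^n*\chi)-\mathscr A(\mu*\chi)\big)\le\mathbb G_n(g^n).$$
Every cluster point of $(g^n)$ lies in $g^\circ+P$. So the middle term tends to $\max_{b\in P}\mathbb G(g^\circ+b)$. Since $\mu_i(g_i^\circ*\chi)=0$, this variable has the law of $\tau_\chi\xi+\sigma_P(Z)$. The last assertion follows as in Theorem 2.4(ii). ∎

### 4.4. From non-uniqueness to a diagram

Let $\mathsf L$ be the linear span of $P-P$. Let $I$ be the set of classes $i$ such that $v_i\ne0$ for some $v\in\mathsf L$. For $z\in\Lambda$, put
$$A(z)=\{i\in I:z\in\Lambda_i\}.$$

**Lemma 4.3 (Rigidity of the attack).** *Under Assumption 2.2, the following hold.*

*(a) $v(A(z))=0$ for all $v\in\mathsf L$ and $z\in\Lambda$.*

*(b) For $i\in I$, the set $\Lambda_i$ is open and closed in $\Lambda$, and $\lambda(\Lambda_i)=w_i$.*

*(c) If $i\in I$, $(x,z)\in\operatorname{spt}\gamma_i$ and $z'\in\Lambda\setminus\Lambda_i$, then $c(x,z)<c(x,z')$.*

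*Proof.* Take $b$ in the relative interior of $P$, and put $g=g^\circ+b$ and $f=f[g]$. For small $v\in\mathsf L$, both $g+v$ and $g-v$ are optimal. Lemma 3.3(a) and (b) give
$$f[g\pm v]_i=f_i\pm v_i\ \text{ on }\Lambda_i,\qquad f[g\pm v]_i=f_i=0\ \text{ on }\Lambda\setminus\Lambda_i .$$
Summing over $i$ and using Lemma 3.3(c) proves (a).

Since $f[g\pm v]_i\ge0$, we have $f_i\ge|v_i|$ on $\Lambda_i$. So for $i\in I$, the continuous function $f_i$ is bounded away from zero on $\Lambda_i$ and vanishes on the rest of $\Lambda$. Hence $\Lambda_i$ is open and closed in $\Lambda$. By Lemma 3.3(b), $\Lambda_i$ misses $\operatorname{spt}(\lambda-\nu_i)$, so $\lambda(\Lambda_i)=|\nu_i|=w_i$. This proves (b).

For (c), we have
$$c(x,z)<f_i(z)+c(x,z)=g_i(x)\le f_i(z')+c(x,z')=c(x,z').\qquad∎$$

*Proof of Theorem 2.7(i).* By Lemma 4.3(b),
$$w=\sum_{A\subseteq I}\lambda\{z\in\Lambda:A(z)=A\}\,\mathbf 1_A+\sum_{i\notin I}w_i\mathbf 1_{\{i\}}.\tag{4.3}$$
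Every indicator vector with a positive coefficient lies in $\mathsf L^\perp$. By Carathéodory's theorem for cones, $\dim\mathsf L^\perp=K-\dim P$ of them suffice to represent $w$. ∎

For a power cost, Lemma 4.3(c) says that certain Euclidean balls contain no point of $\Lambda\setminus\Lambda_i$. This is how the dimension enters.

*Proof of the upper bound in Theorem 2.7(ii).* By Lemma 4.3(c) and compactness, there is $\delta>0$ such that
$$|x-z'|\ge|x-z|+2\delta\tag{4.4}$$
whenever $i\in I$, $(x,z)\in\operatorname{spt}\gamma_i$ and $z'\in\Lambda\setminus\Lambda_i$.

Each nonempty level set of $A(\cdot)$ is compact and open in $\Lambda$, so it has positive $\lambda$-measure. Choose a finite $\delta$-net in each level set, and let $N$ be the union of these nets.

Join $u,u'\in N$ if some point $y$ has exactly $u$ and $u'$ as its nearest points in $N$. Draw this edge as $[u,y]\cup[y,u']$. Since Voronoi cells are convex and contain their sites in their interiors, this embeds the graph in $\mathbb R^p$.

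Fix $i\in I$ and put $V_i=N\cap\Lambda_i$. We show that $V_i$ induces a connected subgraph. Consider the open set
$$U_i=\{y:\operatorname{dist}(y,V_i)<\operatorname{dist}(y,N\setminus V_i)\}.$$
Let $(x,z)\in\operatorname{spt}\gamma_i$ and $y\in[x,z]$. Then $\operatorname{dist}(y,V_i)\le|y-z|+\delta$. For $z'\in N\setminus V_i$, (4.4) gives
$$|y-z'|\ge|x-z'|-|x-y|\ge|y-z|+2\delta .$$
So all these segments $[x,z]$ lie in $U_i$. Their union contains $S_i$ and $\Lambda_i$. It is connected, because $S_i$ is connected and meets each segment. Hence $V_i$ lies in one component of $U_i$.

The points equidistant from three points of $N$ lie in finitely many affine subspaces of codimension at least two. Any two points of $V_i$ can therefore be joined by a polygonal path in $U_i$ that avoids these subspaces. Every Voronoi cell met by this path has its site in $V_i$. Two cells that share a point of the path have adjacent sites. This proves connectivity.

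Label each $u\in N$ by $A(u)$, and delete the vertices with empty label. Divide the $\lambda$-mass of each level set equally among its net points. For each $i\notin I$, add an isolated vertex with label $\{i\}$ and weight $w_i$. By (4.3), this is a diagram for $w$. Its label vectors lie in $\mathsf L^\perp$, so $\kappa_p(w)\le K-\dim P$. ∎

### 4.5. From a diagram to non-uniqueness

We now thicken a diagram into a data distribution. Consider an edge whose endpoints have different labels. Lemma 4.3 indicates that the support of the attack must have a gap along this edge. Yet a class that belongs to both labels must keep a connected support. The next lemma builds a one-dimensional classifier that achieves both.

Write $H(s)=|s|^q$ for $s\in\mathbb R$.

**Lemma 4.4 (Junction).** *Let $A_-,A_+\subseteq\mathcal Y$ intersect. There are numbers $-1\le s_-\le0\le s_+\le1\le R$ and functions $\Phi_i\in C^1(\mathbb R)$, $i\in A_-\cup A_+$, with the following properties. Put*
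$$J_-=(-\infty,s_-],\qquad J_+=[s_+,\infty),\qquad\psi_i(s)=s+(H')^{-1}(\Phi_i'(s)).$$

*(a) Each $\psi_i$ is nondecreasing, is bi-Lipschitz on $J_-$ and on $J_+$, and satisfies $|\psi_i(s)-s|\le1$. If $i\in A_-\cap A_+$, then $\psi_i(s_-)=\psi_i(s_+)$.*

*(b) If $i\in A_\pm$ and $\pm s\ge R$, then $\Phi_i(s)=1/|A_\pm|$.*

*For every sufficiently small $v\in\mathbb R^K$ with $v(A_-)=v(A_+)=0$, put $F_i^v=(\Phi_i+v_i)_+$ for $i\in A_-\cup A_+$, and $F_i^v=0$ otherwise. Then:*

*(c) $\sum_iF_i^v\le1$ on $\mathbb R$. On $J_\pm$ the sum equals $1$, with $F_i^v=\Phi_i+v_i$ for $i\in A_\pm$ and $F_i^v=0$ for $i\notin A_\pm$.*

*(d) If $s\in J_\pm$ and $i\in A_\pm$, then $t=s$ minimizes $F_i^v(t)+H(\psi_i(s)-t)$ over $t\in\mathbb R$.*

*Proof.* If $A_-=A_+$, take $s_\pm=0$ and $\Phi_i=1/|A_+|$.

Otherwise put $B_\pm=A_\pm\setminus A_\mp$ and $k=|A_-\cap A_+|$. By reflection we may assume $B_+\neq\emptyset$. Let $\delta>0$ be small and put $s_+=\delta$. Define $s_-$ and a strictly convex function $Q$ on $[s_-,s_+]$ by the following table. The last two columns give the tangent lines $\ell_\pm$ of $Q$ at $s_\pm$.

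| case | $s_-$ | $Q(s)$ | $\ell_-(s)$ | $\ell_+(s)$ |
|---|---|---|---|---|
| $B_-\ne\emptyset$ | $-\delta$ | $kH(s)+k(q-1)\delta^q$ | $-kq\delta^{q-1}s$ | $kq\delta^{q-1}s$ |
| $B_-=\emptyset$ | $0$ | $kH(s)$ | $0$ | $kq\delta^{q-1}s-k(q-1)\delta^q$ |

Extend $Q$ continuously to $J_+$ by
$$Q'=H'(D),\qquad D(s)=k^{1/(q-1)}\delta\,\big(1-(s-\delta)/t_0\big)_+ .$$
This extension is $C^1$, and $Q$ increases by $k\delta^{q-1}t_0$ on $J_+$. Choose $t_0$ so that its final value is $|B_+|/|A_+|$. Then $t_0\to\infty$ as $\delta\to0$. For small $\delta$, the function $D$ is thus $\frac12$-Lipschitz and at most $1$.

If $B_-\neq\emptyset$, extend $Q$ to $J_-$ by the mirrored construction, with final value $|B_-|/|A_-|$. If $B_-=\emptyset$, put $Q=0$ on $J_-$. Now set
$$\Phi_i=\frac{1-Q}{k}\quad(i\in A_-\cap A_+),\qquad
\Phi_i=\begin{cases}Q/|B_\pm|&\text{on }J_\pm\\ \ell_\pm/|B_\pm|&\text{elsewhere}\end{cases}\quad(i\in B_\pm).$$
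Property (b) holds for large $R$.

*Proof of (a).* For $i\in A_-\cap A_+$ we have $\Phi_i'=-H'$ on $[s_-,s_+]$, so $\psi_i=0$ there. On $J_+$,
$$\psi_i(s)-s=\begin{cases}-k^{-1/(q-1)}D(s),&i\in A_-\cap A_+,\\ |B_+|^{-1/(q-1)}D(s),&i\in B_+.\end{cases}$$
The formulas on $J_-$ are analogous. For $i\in B_\pm$, the function $\psi_i(s)-s$ is constant outside $J_\pm$. Since $D$ is $\frac12$-Lipschitz and at most $1$, (a) follows.

*Proof of (c).* On $J_\pm$, the functions $\Phi_i$ with $i\in A_\pm$ have a positive lower bound and sum to $1$. Those with $i\in B_\mp$ have a negative upper bound. This proves the assertions on $J_\pm$.

These sign conditions persist on fixed neighborhoods of $s_\pm$. There, for small $v$,
$$\sum_iF_i^v=\sum_iF_i^0+v(A_\pm)=\sum_iF_i^0 .$$
On the open interval $(s_-,s_+)$, strict convexity gives
$$\sum_iF_i^0=1-Q+(\ell_-)_++(\ell_+)_+=1-Q+\max(\ell_-,\ell_+)<1 .$$
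So $\sum_iF_i^v\le1$ near $s_\pm$. On the remaining compact part of the interval, the strict inequality survives a small perturbation.

*Proof of (d).* Put $x=\psi_i(s)$. The derivative of $t\mapsto\Phi_i(t)+H(x-t)$ is $H'(\psi_i(t)-t)-H'(x-t)$, which has the sign of $\psi_i(t)-x$. By (a), this function is minimized at $t=s$. Finally, $F_i^v\ge\Phi_i+v_i$ everywhere, with equality at $s$. ∎

*Proof of the lower bound in Theorem 2.7(ii).* By scaling we may take $\varepsilon=1$. Take a diagram for $w$ of rank $\kappa_p(w)$, and put
$$\mathsf L_0=\{v\in\mathbb R^K:v(A_u)=0\text{ for all }u\}.$$
Delete the edges whose endpoints have disjoint labels. At the bends of each remaining edge, insert vertices that carry the label of one fixed endpoint and share its weight. The result is a diagram for $w$ with straight edges and the same $\mathsf L_0$.

*Step 1: the classifiers.* Orient each edge $e=(u_-,u_+)$ and apply Lemma 4.4 to the labels of its endpoints. We may use one $R$ for all edges, and we omit the dependence of the other objects on $e$. Let $s_e(z)$ be the orthogonal coordinate of $z$ along $e$, measured from the midpoint toward $u_+$. Let $\mathcal T_e$ be the closed cylinder of radius $3$ around the line through $e$, cut off by $|s_e|\le R+3$. Let $\Sigma_u$ be the union of $u$ and the closed half-edges at $u$.

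Dilate the drawing, keeping the size of the cylinders fixed, until both of the following hold:

- each $\mathcal T_e$ is at distance more than $10$ from all vertices, all other edges and all other cylinders;
- any two vertices or half-edges that are disjoint are at distance more than $10$.

A point outside the cylinders is then within distance $3$ of at most one $\Sigma_u$. For small $v\in\mathsf L_0$, define
$$f_i^v(z)=\begin{cases}F_i^v(s_e(z))&\text{if }z\in\mathcal T_e,\\ 1/|A_u|+v_i&\text{if }z\notin\bigcup_e\mathcal T_e,\ \operatorname{dist}(z,\Sigma_u)\le3\text{ and }i\in A_u,\\ 0&\text{otherwise.}\end{cases}$$
This is a subclassifier by Lemma 4.4(c).

*Step 2: the data.* Let $E_u$ be the union of the closed unit ball at $u$ and one closed cylinder of radius $1$ around each edge $e$ at $u$. That cylinder runs from $u$ to the level $s_e=s_\pm$, where $u=u_\pm$. Let $\lambda_u$ be the uniform measure of mass $m_u$ on $E_u$.

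For $i\in A_u$, define $\Psi_{i,u}:E_u\to\mathbb R^p$ as follows. Inside $\mathcal T_e$ it replaces the coordinate $s_e$ by $\psi_i(s_e)$. Elsewhere it is the identity. By Lemma 4.4(a) and (b), it is bi-Lipschitz, and its image is again a ball with cylinders attached. Put
$$\mu_i=\sum_{u\in V_i}(\Psi_{i,u})_\#\lambda_u,\qquad\nu_i=\sum_{u\in V_i}\lambda_u,\qquad\lambda=\sum_u\lambda_u .$$
Then $|\mu_i|=w_i$ and $\nu_i\le\lambda$. The density of $\mu_i$ is bounded above and away from zero on its support.

If both endpoints of an edge lie in $V_i$, then $\psi_i(s_-)=\psi_i(s_+)$. The two image cylinders therefore join into one cylinder around the whole edge. Since $V_i$ induces a connected subgraph, $\mu$ satisfies Assumption 2.2.

*Step 3: optimality.* Let $z\in E_u$, $i\in A_u$ and $x=\Psi_{i,u}(z)$. We claim that
$$(f_i^v)^c(x)=f_i^v(z)+|x-z|^q .\tag{4.5}$$
Since $0\le f_i^v\le1$, the infimum on the left may be restricted to $\overline B_1(x)$, and this ball contains $z$.

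Suppose first that $z\in\mathcal T_e$ and $|s_e(z)|\le R+1$. Then $\overline B_1(x)\subseteq\mathcal T_e$. The claim follows from Lemma 4.4(d), because $|x-z'|^q\ge H(s_e(x)-s_e(z'))$, with equality at $z'=z$. In all other cases, Lemma 4.4(b) and (c) show that $x=z$ and that $f^v$ is constant on $\overline B_1(z)$. This proves (4.5).

On $E_u$ we have $\sum_{i\in A_u}f_i^v=1$. Integrating (4.5) gives
$$\sum_i\mu_i\big((f_i^v)^c\big)=|\lambda|+\sum_u\sum_{i\in A_u}\int|\Psi_{i,u}(z)-z|^q\,d\lambda_u\ge|\lambda|+\sum_iC(\mu_i,\nu_i).$$
By (3.1), $(f^v)^c$ is an optimal potential for every small $v\in\mathsf L_0$. By (4.5), $(f_i^v)^c=(f_i^0)^c+v_i$ on $S_i$. Hence $\dim P\ge\dim\mathsf L_0=K-\kappa_p(w)$. ∎

### 4.6. The role of the dimension

*Proof of Theorem 2.9.* (i) Number the vertices of a diagram on the line from left to right. Edges join only consecutive vertices, so each $V_i$ is an interval $\{a_i,\dots,a_i'-1\}$.

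If the rank is less than $K$, the indicator functions of the $V_i$ are linearly dependent. So are their discrete derivatives $\delta_{a_i}-\delta_{a_i'}$. The multigraph with edges $a_ia_i'$ therefore contains a cycle. This cycle gives a nontrivial relation $\sum_i\epsilon_i\mathbf 1_{V_i}=0$ with $\epsilon_i\in\{0,\pm1\}$. Summing against the weights yields $\sum_i\epsilon_iw_i=0$, and both signs occur because $w>0$.

Conversely, suppose that $w(A)=w(B)$. Divide $[0,w(A)]$ into intervals of lengths $(w_i)_{i\in A}$, and also into intervals of lengths $(w_i)_{i\in B}$. The common refinement has at most $|A|+|B|-1$ cells. Make these cells the vertices of a path, each labeled by its two classes and weighted by its length. Add an isolated vertex for each remaining class. This diagram has fewer than $K$ vertices.

(ii) A diagram in $\mathbb R^p$ is also a diagram in $\mathbb R^{p+1}$. Carathéodory's theorem gives $\kappa_p\ge\kappa$. For $p\ge3$, take a representation of $w$ with $\kappa(w)$ terms and join all pairs of terms by edges. This complete graph embeds in $\mathbb R^p$, so $\kappa_p\le\kappa$.

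(iii) Take a triangle with labels $\{1,2,4\}$, $\{1,3,4\}$, $\{2,3,4\}$ and weights $1/21$, $2/21$, $4/21$. It is a planar diagram of rank $3$ for $(3,5,6,7)/21$. On the other hand, the sixteen subset sums of $\{3,5,6,7\}$ are
$$0,3,5,6,7,8,9,10,11,12,13,14,15,16,18,21 .$$
They are distinct, so (i) excludes resonance on the line.

(iv) We construct proportions for which every diagram of rank less than $K$ has the complete graph on five vertices as a minor.

Assign the ten primes $11,13,\dots,43$ to the ten pairs $e\subset\{1,\dots,5\}$, and denote them by $\pi_e$. Their sum is $264$. The classes are one class $o$, five classes $t_1,\dots,t_5$, and a block $B_e$ of $\pi_e$ classes for each pair $e$. Thus $K=270$. Define $v\in\mathbb Q^K$ by
$$v_o=-1,\qquad v_i=\frac1{\pi_e}\quad(i\in B_e),\qquad v_{t_j}=1-\sum_{e\ni j}\frac1{\pi_e}>\frac12 .$$

We claim that the nonempty sets $A$ with $v(A)=0$ are exactly those of the following two types:

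- type I: $\{o\}\cup B_e$;
- type II: $\{o,t_j\}$ together with one class from each of the four blocks $B_e$ with $e\ni j$.

Indeed, such a set contains $o$ and at most one $t_j$. Put $n_e=|A\cap B_e|$. If $A$ contains no $t_j$, then $\sum_en_e/\pi_e=1$. Clearing denominators gives $\pi_e\mid n_e$ for all $e$, so $A$ has type I. If $t_j\in A$, then $\sum_en_e/\pi_e=\sum_{e\ni j}1/\pi_e<1$. Hence $n_e<\pi_e$, and $n_e$ is congruent modulo $\pi_e$ to $1$ if $j\in e$ and to $0$ otherwise. So $A$ has type II.

The indicator vectors of these sets span $v^\perp$. To see this, let $y$ be orthogonal to all of them. The type II sets make $y$ constant on each block. The type I sets then give $y_i=-y_o/\pi_e$ on $B_e$, and the type II sets determine $y_{t_j}$. Hence $y=-y_ov$.

The cone generated by these indicator vectors therefore has nonempty interior in $v^\perp$. Choose $w$ in this interior, outside the countably many other rational hyperplanes through the origin, and normalize it. Its coordinates are positive, and $\kappa(w)\le K-1$. By (ii), $w$ is resonant in dimension $3$.

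Now take any diagram for $w$ of rank less than $K$. The orthogonal complement of its label vectors is a nonzero rational subspace orthogonal to $w$. By the choice of $w$, it equals $\mathbb Rv$. So every label has type I or II.

Every type I set must occur as a label. If the set for $e=\{j,k\}$ did not occur, then $\mathbf 1_{B_e}-\mathbf 1_{\{t_j,t_k\}}$ would be orthogonal to all label vectors, and it is not a multiple of $v$.

Let $N_e$ be the nonempty set of vertices labeled $\{o\}\cup B_e$. The ten sets $N_e$ and the five nonempty connected sets $V_{t_j}$ are pairwise disjoint. For $e=\{j,k\}$,
$$\bigcup_{i\in B_e}V_i=V_{t_j}\cup V_{t_k}\cup N_e .$$
This set is connected, since each $V_i$ in the union is connected and contains $N_e$. A shortest path in it from $V_{t_j}$ to $V_{t_k}$ has all its interior vertices in $N_e$. Contracting the sets $V_{t_j}$ and shortening these ten paths produces the complete graph on five vertices. The diagram is therefore not planar, and $\kappa_2(w)=K$. ∎

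## 5. Conclusion and future work

For classes supported on bounded connected domains, the adversarial risk has a limit law in every dimension, whether or not the optimal potential is unique. The law is Gaussian exactly when all robust classifiers have the same class-wise accuracies. For power costs, this can fail exactly at the resonant proportions, which differ on the line, in the plane, and in higher dimensions.

Two questions remain. The first concerns unbounded supports. Theorems 2.5, 2.7(i) and 2.10 allow them, but Lemma 4.2 uses uniform convergence of the potentials. We have not determined the unsmoothed limit when the supports are unbounded and $P$ is not a point.

The second concerns the shape of $P$. Theorem 2.7 gives its largest possible dimension, and Theorem 2.10 identifies it for a common convex support. It would be interesting to know which polytopes of the form (4.1) occur in general.
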